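\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\etal}{{\it et al.}}

\begin{document}

\title{Oversampled k-means++ in low dimensions and the kissing number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Does k-means++ seeding work better on low dimensional data? With exactly $k$ centers, its worst-case ratio is of order $\log k$ already in the plane. We study the oversampled algorithm:
\begin{quote}
Run the seeding until it has $m$ centers, and compare its cost with the optimum for $k$ centers.
\end{quote}
For $m$ independent of the size of the dataset, the best known guarantees stay above $2.618$. We show that here the dimension is decisive. For every dimension $d$ and every ratio $1+\eps\in(1,2]$, we determine the worst-case oversampling factor $m/k$ up to a factor $O(d^2)$, in terms of the size of an optimal spherical code. In every fixed dimension, $O(k/\eps)$ centers give a $(1+\eps)$-approximation except with probability exponentially small in $k$. With a sufficiently small constant fraction of that number, success can be exponentially unlikely. For $\eps\le 1/(2d)$, the oversampling factor is the kissing number of $\R^d$ divided by $\eps$, again up to $O(d^2)$. In arbitrary dimension, $O(k/\eps)$ centers give expected ratio $2+\eps$, while any fixed ratio in $(1,2)$ needs $2^{\Theta(d)}k$ centers. Finally, for fixed $d$ and $\eps$, optimally reclustering $O(k)$ weighted seeds gives a $(1+\eps)$-approximation with only $k$ centers, with probability at least $1-e^{-k}$.
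\end{abstract}

\section{Introduction}

A {\em dataset} is a finite multiset $X\subset\R^d$. We write $\dist(x,C)$ for the Euclidean distance from $x$ to the nearest point of $C$.
\begin{quote}
{\bf (k-means problem)}: Find a set $C\subset\R^d$ of at most $k$ centers that minimizes $\phi_C(X)=\sum_{x\in X}\dist(x,C)^2$. The minimum is denoted by $\OPT$.
\end{quote}
The problem is usually attacked with Lloyd's local search, started from the random centers of Arthur and Vassilvitskii~\cite{av07}. Their sampling rule does not depend on $k$, so it can be run for any number of steps.
\begin{quote}
{\bf (k-means++ seeding)}: Let $S_1$ consist of one uniformly random point of $X$. Form $S_{i+1}$ by adding to $S_i$ a point $x\in X$ drawn with probability $\dist(x,S_i)^2/\phi_{S_i}(X)$. If the cost is already zero, put $S_{i+1}=S_i$.
\end{quote}
We call the sampled points {\em seeds} and write $\phi_m=\phi_{S_m}(X)$. The run is a {\em $\rho$-approximation} if $\phi_m\le\rho\cdot\OPT$. Throughout, $\OPT$ refers to $k$ centers, even when $m>k$.

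Jaiswal, Jain and Yadav~\cite{jjy13} found a planar dataset on which $k$ seeds are exponentially unlikely to come within a certain constant factor of the optimum. They asked whether small dimension improves the guarantee of the algorithm. For $m=k$ the order of the guarantee does not improve~\cite{bja14}. In this paper we ask how many seeds turn an exponentially small probability of being nearly optimal into an exponentially small probability of failure. The answer depends strongly on the dimension.

\subsection{Related work}

For $m=k$, the worst-case expected ratio is $\Theta(\log k)$~\cite{av07}, and Reddy~\cite{r26} has found its exact value. Brunsch and R\"oglin~\cite{br13} showed that a logarithmic ratio can occur with overwhelming probability. Following~\cite{jjy13}, Bhattacharya \etal~\cite{bja14} proved the same in the plane.

Oversampling was first analyzed by Aggarwal \etal~\cite{adk09} and Ailon \etal~\cite{ajm09}. As $m/k\to\infty$, the bound of Wei~\cite{w16} on the expected ratio tends to $8$, that of Makarychev \etal~\cite{mrs20} tends to $5$, and that of Kaplan and Naori~\cite{kn26} tends to $(3+\sqrt5)/2\approx2.618$. Kaplan and Naori also give a lower bound of at least $2$ when the dimension is unrestricted. They point out that their analysis does not use the improvement that later seeds bring to a cluster that is already served. None of these upper bounds depends on the dimension.

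The closest results that do use the dimension are those of Ackermann \etal~\cite{amr12} and Bhattacharya \etal~\cite{bfj17}. For fixed $d$, roughly $k\log|X|$ seeds reduce the cost to any fixed fraction of $\OPT$, and so yield a coreset. Our bounds on $m$ do not depend on $|X|$ or on the spread of the data.

Other algorithms are known to reach ratio $1+\eps$. Examples are multi-swap local search in fixed dimension~\cite{ckm16,frs16} and the bi-criteria algorithms of~\cite{mmsw16}. Our subject is the unmodified seeding rule.

\subsection{Main Results}

For $\alpha\ge1$, let $A(d,\alpha)$ be the largest number of unit vectors in $\R^d$ with pairwise squared distances at least $\alpha$. Such a set of vectors is a {\em spherical code}. The number $\tau_d=A(d,1)$ is the {\em kissing number}: the largest number of non-overlapping unit balls that touch a common unit ball.

\begin{theorem}[Main Theorem]\label{thm:main}
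There are absolute constants $c_1,c_2>0$ with the following property. Let $d,k\ge1$ and $0<\eps\le1$, and put
\[
M=(d+1/\eps)\cdot A(d,1+\eps).
\]
\begin{enumerate}
\item[(a)] If $m\ge c_1Mk$, then for every dataset in $\R^d$ we have $\E[\phi_m]\le(1+\eps)\OPT$ and
\[
\pr[\phi_m>(1+\eps)\OPT]\le\exp\Big(-\frac{m}{800(d+1/\eps)}\Big)\le e^{-k}.
\]
\item[(b)] If $k>40$, there is a dataset in $\R^d$ such that for all $1\le m\le c_2Mk/d^2$,
\[
\pr[\phi_m\le(1+\eps)\OPT]\le e^{-(k-1)/20}.
\]
\end{enumerate}
\end{theorem}

So in the plane, and in every fixed dimension, the worst-case number of seeds needed for ratio $1+\eps$ is $\Theta(k/\eps)$. If $\eps\le1/(2d)$, then $M=\Theta(\tau_d/\eps)$ with absolute constants, by Lemma~\ref{lem:cont} below. The classical estimates place $\tau_d$ between $2^{(0.207-o(1))d}$ and $2^{(0.401+o(1))d}$, and give $A(d,1+\eps)=2^{\Theta(d)}$ for every fixed $\eps<1$ (see~\cite{cs99}). Every fixed ratio in $(1,2)$ therefore needs $2^{\Theta(d)}k$ seeds, and the exponent is exactly that of the corresponding spherical code problem.

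Above ratio $2$, the dependence on the dimension disappears.

\begin{theorem}\label{thm:two}
For every dataset, in any dimension, and every $m>2k$,
\[
\E[\phi_m]\le\Big(2+\frac{30k}{m-2k}\Big)\OPT.
\]
\end{theorem}

This closes the gap between $2$ and $2.618$ in~\cite{kn26} in the limit of large oversampling. It does not improve their bound for small $m/k$.

Oversampled seeds are commonly weighted and then reclustered into $k$ centers~\cite{adk09,ajm09,amr12}. In fixed dimension, $O(k)$ seeds suffice for this to lose almost nothing. Let $X'$ be the dataset obtained by moving every point of $X$ to a nearest point of $S_m$.

\begin{theorem}\label{thm:core}
There is an absolute constant $c_3$ with the following property. Let $X\subset\R^d$, $0<\eps\le1/2$ and $m\ge k(c_3/\eps)^{d+5}$. With probability at least $1-e^{-k}$, both of the following hold.
\begin{enumerate}
\item[(a)] There is a real number $\Delta$ such that $|\phi_C(X)-\phi_C(X')-\Delta|\le\eps\,\phi_C(X)$ for every nonempty set $C$ of at most $k$ centers.
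\item[(b)] Every $(1+\eps)$-approximate k-means solution of $X'$ is a $(1+O(\eps))$-approximate k-means solution of $X$.
\end{enumerate}
\end{theorem}

Part (a) says that the weighted seeds form a coreset with an offset, a notion due to Feldman \etal~\cite{fss13}. Coresets of size independent of $|X|$ have long been known from other constructions~\cite{hk07,fss13}. Here the seeds themselves are one.

We also prove upper bounds for data of small doubling dimension (Corollary~\ref{cor:doubling}) and for the k-median problem (Theorem~\ref{thm:median}). No constants have been optimized.

\subsection{Our techniques}

The analyses in~\cite{av07,adk09,w16,mrs20,kn26} keep track of which optimal clusters have received a suitable seed. We keep track of individual points. Call a point {\em unhappy} if it pays more than $\alpha$ times what it pays in the optimal solution. The main theorem rests on three observations.
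\begin{itemize}
\item {\bf Observation 1}: Take points of one optimal cluster such that a seed at any one of them would leave all the others unhappy. Their directions from the optimal center form a spherical code, so there are at most $A(d,\alpha)$ of them. This holds however many distance scales the cluster has.
\item {\bf Observation 2}: The cost of a point is also its sampling weight. By a weighted form of Tur\'an's theorem, a seed drawn from the unhappy points is therefore likely to remove an $\Omega(1/(kA(d,\alpha)))$ fraction of their cost.
\item {\bf Observation 3}: Clusters that are spherical codes do need about this many seeds, up to a factor polynomial in $d$. One more cluster, spread over many scales, can attract most of the seeds without gaining from them. This forces the factor $1/\eps$.
\end{itemize}
The geometry in Observation 1 is familiar from Stone's analysis of nearest neighbor rules~\cite{s77}. The weighted Tur\'an theorem is due to Motzkin and Straus~\cite{ms65}. The extra cluster in Observation 3 uses the device of~\cite{jjy13,bja14}: distances and multiplicities form geometric sequences, balanced so that all scales have the same cost.

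\section{Proof of the Main Theorem}\label{sec:main}

If $\OPT=0$, then $\phi_m=0$ for $m\ge k$ and all our upper bounds are trivial. So assume $\OPT>0$. Fix an optimal set of centers $O=\{o_1,\dots,o_k\}$, with clusters $P_1,\dots,P_k$, and put $r(x)=\dist(x,O)$. We write $S$ for the current set of seeds, $D(x)=\dist(x,S)$, and $\phi=\phi_S(X)$. A {\em step} is the choice of one seed after the first.

We begin with two facts about spherical codes. Both use standard arguments from coding theory (compare~\cite{cz14}).

\begin{lemma}\label{lem:radial}
Let $\alpha\ge1$, and let $u,v$ be nonzero vectors with $\|u-v\|^2\ge\alpha\max(\|u\|^2,\|v\|^2)$. Then $\hat u=u/\|u\|$ and $\hat v=v/\|v\|$ satisfy $\|\hat u-\hat v\|^2\ge\alpha$.
\end{lemma}
\begin{proof}
We may assume $\|u\|=1$ and $\|v\|=s\le1$. Then
\[
s\|\hat u-\hat v\|^2=\|u-v\|^2-(1-s)^2\ge\alpha-\alpha(1-s)=\alpha s.
\]
\qed
\end{proof}

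\begin{lemma}\label{lem:cont}
For all $\alpha\ge1$, $A(d,\alpha)\le24\cdot A\big(d,\alpha+\frac1{2d}\big)$.
\end{lemma}
\begin{proof}
Let $h=1/\sqrt{2d}$ and let $w$ be a uniformly random unit vector. For a unit vector $z$ we have $\E\langle z,w\rangle^2=1/d$ and $\E\langle z,w\rangle^4=3/(d(d+2))\le3/d^2$. The Paley--Zygmund inequality gives $\pr[\langle z,w\rangle^2\ge h^2]\ge1/12$. By symmetry, $\pr[\langle z,w\rangle\ge h]\ge1/24$.

Take a code attaining $A(d,\alpha)$. For some $w$, at least a $1/24$ fraction of its points $z$ satisfy $\langle z,w\rangle\ge h$, and hence $0<\|z-hw\|^2\le1-h^2$. By Lemma~\ref{lem:radial}, the directions of these vectors $z-hw$ have pairwise squared distances at least $\alpha/(1-h^2)\ge\alpha+h^2$. \qed
\end{proof}

\subsection{A Sampling Problem}

We model one step of the algorithm by the following experiment.
\begin{quote}
{\bf SampServe}: A finite set $U$ has positive weights $f(x)$ and a reflexive relation $y\to x$, read ``$y$ serves $x$''. Among any $K+1$ elements of $U$, some element serves another. One element $y$ is drawn with probability proportional to $f(y)$, and the set $N(y)=\{x\in U:y\to x\}$ is removed.
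\end{quote}
We write $f(V)$ for the total weight of $V\subseteq U$.

\begin{lemma}\label{lem:turan}
In {\bf SampServe}, the expected weight removed is at least $f(U)/(2K)$. With probability at least $1/2$, the weight removed is at least $f(U)/(4K)$.
\end{lemma}
\begin{proof}
We first show that every $V\subseteq U$ satisfies
\begin{equation}\label{eq:turan}
\sum_{y\in V}f(y)f(N(y)\cap V)\ge\frac{f(V)^2}{2K}.
\end{equation}
This is the Motzkin--Straus bound, and we recall the proof in the style of Caro and Wei. For $y\in V$, let $B(y)$ be the set of elements of $V$ that serve $y$ or are served by $y$. It contains $y$. Give each $y\in V$ an independent exponential clock of rate $f(y)$, and select $y$ if its clock is the first to ring in $B(y)$. No selected element serves another, so at most $K$ are selected. Taking expectations, $\sum_{y\in V} f(y)/f(B(y))\le K$. By Cauchy--Schwarz, $\sum_{y\in V} f(y)f(B(y))\ge f(V)^2/K$. This last sum is at most twice the left side of~(\ref{eq:turan}), which proves~(\ref{eq:turan}).

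Taking $V=U$ gives the first claim. For the second, take $V=\{y:f(N(y))<f(U)/(4K)\}$. Then~(\ref{eq:turan}) gives $f(V)^2/(2K)\le f(V)f(U)/(4K)$, so $f(V)\le f(U)/2$. \qed
\end{proof}

We will divide a run into consecutive {\em stages}. Each stage ends as soon as a given condition on the current seeds holds. It has length zero if the condition holds at its start.

\begin{lemma}\label{lem:stages}
Suppose that while stage $j$ is in progress, each step ends it with conditional probability at least $q_j$. If $0<\lambda\le\min_j q_j/2$, then the probability that some stage is unfinished when $S_m$ has been formed is at most
\[
\exp\Big(-\lambda m+2\lambda\sum_j1/q_j\Big).
\]
\end{lemma}
\begin{proof}
Given the history up to its start, the length $T_j$ of stage $j$ is dominated by a geometric variable with parameter $q_j$. So the conditional expectation of $e^{\lambda T_j}$ is at most
\[
\frac{q_j}{e^{-\lambda}-1+q_j}\le\frac1{1-\lambda/q_j}\le e^{2\lambda/q_j}.
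\]
Multiply these bounds and apply Markov's inequality to the event $\sum_jT_j\ge m$. \qed
\end{proof}

\subsection{k-means++ removes the cost of unhappy points}

The run first reaches a constant ratio. The next lemma is the argument of Aggarwal \etal~\cite{adk09}, included for completeness.

\begin{lemma}\label{lem:start}
The beginning of the run can be divided into $k$ stages, each with $q_j=1/25$, at the end of which $\phi\le50\,\OPT$.
\end{lemma}
\begin{proof}
For a nonempty cluster $P_j$, let $\sigma^2$ be the average of $r(x)^2$ over $P_j$, and let $\delta=\dist(o_j,S)$. Call $P_j$ {\em settled} if $\delta\le4\sigma$. Empty clusters count as settled. Since $D(x)\le r(x)+\delta$ on $P_j$, Minkowski's inequality bounds the cost of $P_j$ by $(\sigma+\delta)^2|P_j|$. Thus the settled clusters cost at most $25\,\OPT$ in total.

An unsettled cluster costs at most $\frac{25}{16}\delta^2|P_j|$. At least half of its points have $r(x)\le2\sigma$. Each of these has $D(x)\ge\delta/2$, and a seed at any of them settles the cluster. These points carry at least a $2/25$ fraction of the cost of the cluster. If $\phi>50\,\OPT$, the unsettled clusters carry at least half of $\phi$, so the next step settles a new cluster with probability at least $1/25$.

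Let stage $j$ end as soon as $\phi\le50\,\OPT$ or at least $j$ clusters are settled. \qed
\end{proof}

Fix $\alpha\ge1$, and for $x,y\in X$ define
\begin{equation}\label{eq:rel}
y\to x\quad\Longleftrightarrow\quad\|x-y\|^2\le\alpha\,r(x)^2.
\end{equation}
Call an integer $K\ge k$ {\em admissible} if among any $K+1$ points of $X$, some point serves another.

\begin{lemma}\label{lem:code}
For $X\subset\R^d$, the number $K=k\cdot A(d,\alpha)$ is admissible.
\end{lemma}
\begin{proof}
Otherwise some cluster $P_j$ has $A(d,\alpha)+1$ points, none of which serves another. None of them lies at $o_j$, because a point at $o_j$ serves all of $P_j$. Any two of them satisfy $\|x-y\|^2>\alpha\max(\|x-o_j\|^2,\|y-o_j\|^2)$. By Lemma~\ref{lem:radial}, their directions from $o_j$ have pairwise squared distances at least $\alpha$. This contradicts the definition of $A(d,\alpha)$. \qed
\end{proof}

Let $U=\{x\in X:D(x)^2>\alpha r(x)^2\}$ be the set of unhappy points, and let $G=\sum_{x\in U}D(x)^2$. Then $G$ never increases, and
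\begin{equation}\label{eq:split}
G\le\phi\le\alpha\,\OPT+G.
\end{equation}
The next seed $y$ lies in $U$ with probability $G/\phi$. Conditioned on this, it is drawn as in {\bf SampServe} with weights $f=D^2$, and every point that it serves leaves $U$. So for admissible $K$, and as long as $G>0$, Lemma~\ref{lem:turan} shows that the value $G'$ after the step satisfies
\begin{equation}\label{eq:step}
\E[G-G'\mid S]\ge\frac{G^2}{2K\phi},\qquad
\pr\Big[G-G'\ge\frac G{4K}\ \Big|\ S\Big]\ge\frac G{2\phi}.
\end{equation}

\begin{lemma}\label{lem:tail}
If $K$ is admissible and $0<\eta\le1$, then for every $m\ge1$,
\[
\pr[\phi_m>(\alpha+\eta)\OPT]\le\exp(9K-\eta m/200).
\]
\end{lemma}
\begin{proof}
Start with the $k$ stages of Lemma~\ref{lem:start}. Let $g_i=2^i\eta\,\OPT$, and let $I$ be the least integer with $g_I\ge50\,\OPT$. For $i=I-1,\dots,0$ in this order, append $4K$ stages $(i,1),\dots,(i,4K)$. Stage $(i,j)$ ends as soon as
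\[
G\le\Big(2-\frac j{4K}\Big)g_i.
\]
At the start of this stage, the same inequality holds with $j-1$ in place of $j$. While the stage is in progress, $G>g_i$ and $\phi\le50\,\OPT$. By~(\ref{eq:step}), each step ends it with probability at least $2^i\eta/100$.

After the last stage $G\le\eta\,\OPT$, so $\phi\le(\alpha+\eta)\OPT$ by~(\ref{eq:split}). Now apply Lemma~\ref{lem:stages} with $\lambda=\eta/200$, and note that
\[
2\lambda\Big(25k+4K\sum_{i\ge0}\frac{100}{2^i\eta}\Big)=\frac{\eta k}4+8K\le9K.
\]
\qed
\end{proof}

For bounds in expectation we use one known result. Makarychev \etal~\cite[Theorem 5.1]{mrs20} show that $\E[\phi_{k+t}]\le5\big(2+\frac1{2e}+\ln\frac{2k}t\big)\OPT$ for every Euclidean dataset and $1\le t\le2k$. Taking $t=k$ gives
\begin{equation}\label{eq:mrs}
\E[\phi_i]\le15\,\OPT\qquad\text{for all }i\ge2k.
\end{equation}

\begin{lemma}\label{lem:mean}
If $K$ is admissible and $m>2k$, then $\E[\phi_m]\le\big(\alpha+\frac{30K}{m-2k}\big)\OPT$.
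\end{lemma}
\begin{proof}
Let $G_i$ be the value of $G$ for $S_i$, and let $v_i=\E[G_i]/\OPT$. By Cauchy--Schwarz, $\E[G_i]^2\le\E[G_i^2/\phi_i]\cdot\E[\phi_i]$, where $0/0=0$. So (\ref{eq:step}) and (\ref{eq:mrs}) give
\begin{equation}\label{eq:rec}
v_{i+1}\le v_i-\frac{v_i^2}{30K}\qquad(2k\le i<m).
\end{equation}
If $v_m>0$, it follows that $1/v_{i+1}\ge1/v_i+1/(30K)$ for these $i$. Hence $v_m\le30K/(m-2k)$, and~(\ref{eq:split}) finishes the proof. \qed
\end{proof}

The only geometric fact used in Lemmas~\ref{lem:start} and~\ref{lem:tail} is the triangle inequality. So small intrinsic dimension is also enough. Recall that $X$ has {\em doubling dimension} at most $d$ if each ball in $X$ can be covered by $2^d$ balls of half the radius.

\begin{corollary}\label{cor:doubling}
Let $X$ lie in a Euclidean space of any dimension or in a finite metric space, and let $X$ have doubling dimension at most an integer $d$. For $0<\eps\le1$, it takes $O(8^dk\eps^{-1}\log(2/\eps))$ seeds to get $\phi_m\le(1+2\eps)\OPT$ with probability at least $1-e^{-k}$.
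\end{corollary}
\begin{proof}
Take $\alpha=1+\eps$, so that $\sqrt\alpha\ge1+\eps/3$. Consider two or more points of one cluster, none of which serves another. Any two of them satisfy $r(x)+r(y)\ge\dist(x,y)>(1+\eps/3)r(x)$, so $r(y)>\eps r(x)/3$. Their values of $r$ therefore lie in $\lceil\log_2(3/\eps)\rceil$ intervals of the form $(R,2R]$. The points in one interval have pairwise distances in $(R,4R]$. They are covered by $8^d$ balls of radius $R/2$, and each ball holds at most one of them. So $K=8^dk\lceil\log_2(3/\eps)\rceil$ is admissible, and Lemma~\ref{lem:tail} applies. \qed
\end{proof}

\subsection{A bad instance}

The next lemma starts from a set $Y$ that needs many seeds and adds one cluster that diverts the seeds from $Y$.

\begin{lemma}\label{lem:bad}
Let $0<\eps\le1$, $0<\gamma\le1/2$ and $\Lambda>0$. Let $Y\subset\R^d$ be a set of $n$ points such that
\begin{enumerate}
\item[(i)] all pairwise squared distances in $Y$ are at least $1+\eps+\gamma$;
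\item[(ii)] some $k-1$ centers have cost at most $n$ on $Y$;
\item[(iii)] $Y$ can be split into at most $\gamma n/10$ blocks of squared diameter at most $\Lambda$.
\end{enumerate}
Put $m_0=\max\big(\frac{\gamma n}5,\frac{\gamma^2n}{800\Lambda\eps}\big)$. Then there is a dataset in $\R^d$ on which
\[
\pr[\phi_m\le(1+\eps)\OPT]\le e^{-\gamma n/10}\qquad\text{for all }1\le m\le m_0.
\]
\end{lemma}
\begin{proof}
We describe a dataset with rational weights. Multiplying by a common denominator turns it into a multiset, and changes neither the sampling probabilities nor the ratios of costs.

Translate $Y$ so that all first coordinates are at least $2$, and give its points weight $1$. Choose a rational $H$ with $\frac{\gamma n}{5\eps}\le H\le\frac{\gamma n}{4\eps}$. Choose integers $b\ge2$ and $J$ so large that
\[
(1-1/b)^2(1-m_0/J)>\max(1/2,\,1-\eps).
\]
For $j=1,\dots,J$, add the point $z_j=(-b^{-j},0,\dots,0)$ with weight $Hb^{2j}/J$. Call this weighted set $Z$. One center at the origin has cost $H$ on $Z$, so $\OPT\le n+H$ by (ii).

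Each $z_j$ is at distance at least $(1-1/b)b^{-j}$ from every other location in $Y\cup Z$. So unless it is a seed, it costs at least $(1-1/b)^2H/J$. Every set $S$ of at most $m_0$ data points therefore satisfies
\begin{equation}\label{eq:res}
\phi_S(Z)>\max(1/2,\,1-\eps)\cdot H.
\end{equation}

Suppose that at most $\gamma n/5$ seeds lie in $Y$. Every other point of $Y$ costs at least $1+\eps+\gamma$, a number that is at most $5/2$. Hence
\[
\phi_S(Y)\ge(1+\eps+\gamma)(n-\gamma n/5)\ge(1+\eps)n+\gamma n/2\ge(1+\eps)n+2\eps H.
\]
Together with~(\ref{eq:res}), this gives $\phi_m>(1+\eps)(n+H)\ge(1+\eps)\OPT$. If $m\le\gamma n/5$, the proof is complete.

Now let $m\le\gamma^2n/(800\Lambda\eps)$ and put $u=\gamma n/10$. Call a seed a {\em repeat} if it falls in a block of $Y$ that already contains a seed. By (iii), more than $\gamma n/5$ seeds in $Y$ require more than $u$ repeats. The blocks that contain a seed cost at most $\Lambda n$ in total, while the whole dataset costs at least $H/2$ by~(\ref{eq:res}). So each step is a repeat with conditional probability at most $2\Lambda n/H\le10\Lambda\eps/\gamma$. The number of repeats is thus dominated by a binomial variable of mean at most $10\Lambda\eps m/\gamma\le u/8$. By the Chernoff bound, it reaches $u$ with probability at most $(e/8)^u\le e^{-u}$. \qed
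\end{proof}

We can now put the pieces together.

\begin{proof}[of the main theorem]
Write $A=A(d,1+\eps)$.

(a) Let $\eta=\min(\eps,\frac1{2d})$ and $\alpha=1+\eps-\eta$. Then $\alpha\ge1$ and $1/\eta\le2(d+1/\eps)$. Since $\alpha+\frac1{2d}\ge1+\eps$, Lemma~\ref{lem:cont} gives $A(d,\alpha)\le24A$. So $K=24kA$ is admissible by Lemma~\ref{lem:code}. Lemmas~\ref{lem:tail} and~\ref{lem:mean} give
\begin{eqnarray*}
\pr[\phi_m>(1+\eps)\OPT]&\le&\exp\Big(216kA-\frac m{400(d+1/\eps)}\Big),\\
\E[\phi_m]&\le&\Big(1+\eps-\eta+\frac{720kA}{m-2k}\Big)\OPT.
\end{eqnarray*}
Both claims follow with $c_1=2\cdot10^5$.

(b) Let $N=A(d,1+\eps+\frac1{2d})$. By Lemma~\ref{lem:cont}, $N\ge A/24$.

Suppose first that $N\ge20d$. Let $Y$ consist of $k-1$ translates of a code attaining $N$, with centers spaced $4$ apart on a line. Take the translates as blocks. Then Lemma~\ref{lem:bad} applies with $n=(k-1)N$, $\gamma=1/(2d)$ and $\Lambda=4$, because $\gamma n/10\ge k-1$. The probability bound is at most $e^{-(k-1)}$, and
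\[
m_0=\max\Big(\frac n{10d},\frac n{12800\,d^2\eps}\Big)=\Omega(Mk/d^2).
\]

Suppose now that $N<20d$. Then $A<480d$, so $M/d^2\le960/\eps$. Let $Y$ consist of $n=k-1$ points spaced $2$ apart on a line. Split it into $\lceil n/40\rceil\le n/20$ blocks of at most $40$ consecutive points. Lemma~\ref{lem:bad} applies with $\gamma=1/2$ and $\Lambda=80^2$. The probability bound is $e^{-(k-1)/20}$, and $m_0=\Omega(k/\eps)=\Omega(Mk/d^2)$. \qed
\end{proof}

If $\eps\ge1/d$, then $\gamma n/5=\Omega(Mk/d^2)$ in both cases, and the argument for $m\le\gamma n/5$ did not use the sampling rule. So in this range, no algorithm that chooses its centers among the data points can improve on the worst-case oversampling of k-means++ by more than a factor $O(d^2)$.

\section{Ratio Two in Every Dimension}

Theorem~\ref{thm:two} follows from a bound on the progress of one step. Weighting each pair of points by a minimum, as we do in its proof, is an idea of Makarychev \etal~\cite[Section 4]{mrs20}. We write $t_+=\max(t,0)$.

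\begin{lemma}\label{lem:two}
If $\phi>0$, the next step lowers the cost in expectation by at least $(\phi-2\,\OPT)_+^2/(2k\phi)$.
\end{lemma}
\begin{proof}
The expected decrease is $Q/\phi$, where
\[
Q=\sum_{x,y\in X}D(y)^2\big(D(x)^2-\|x-y\|^2\big)_+.
\]
Put $g(x)=D(x)^2-2r(x)^2$ and $V_j=\{x\in P_j:g(x)>0\}$. Let $Q_j$ be the part of the sum with $x,y\in V_j$. To estimate $Q_j$, move the origin to $o_j$ and let $\mu_{xy}=\min(g(x),g(y))$. We have $0\le\mu_{xy}\le D(y)^2$, and $\mu_{xy}$ is symmetric. Therefore
\[
Q_j\ge\sum_{x,y\in V_j}\mu_{xy}\big(D(x)^2-\|x-y\|^2\big)
=\sum_{x,y\in V_j}\mu_{xy}\Big(\frac{g(x)+g(y)}2+2\langle x,y\rangle\Big).
\]
The inner products contribute a nonnegative amount, since
\[
\sum_{x,y\in V_j}\mu_{xy}\langle x,y\rangle=\int_0^\infty\Big\|\sum_{x\in V_j:\ g(x)>t}x\Big\|^2dt.
\]
Also $\mu_{xy}(g(x)+g(y))\ge g(x)g(y)$. So $Q_j\ge g(V_j)^2/2$. Finally, $\sum_jg(V_j)\ge(\phi-2\,\OPT)_+$, and Cauchy--Schwarz gives $Q\ge(\phi-2\,\OPT)_+^2/(2k)$. \qed
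\end{proof}

\begin{proof}[of Theorem~\ref{thm:two}]
Let $v_i=\E[\phi_i]/\OPT-2$. This sequence is non-increasing, and we may assume $v_m>0$. Since $\E[(\phi_i-2\,\OPT)_+]\ge v_i\OPT$, Lemma~\ref{lem:two}, Cauchy--Schwarz and~(\ref{eq:mrs}) give the recurrence~(\ref{eq:rec}) with $K=k$. As before, $v_m\le30k/(m-2k)$. \qed
\end{proof}

\section{Returning to $k$ Centers}

We now prove Theorem~\ref{thm:core}. For an integer $K\ge1$, let
\[
\Gamma_K(S)=\max_{T\subset\R^d,\ 1\le|T|\le K}\ \ \sum_{x\in X:\ D(x)>3\,\dist(x,T)}D(x)^2.
\]
This is the largest cost of a set of points that $K$ new centers could bring more than three times closer. The maximum exists because $X$ has finitely many subsets. It never increases as $S$ grows. We first show that it becomes small.

\begin{lemma}\label{lem:gamma}
Let $0<\eta\le1$, $N=\lceil400K/\eta^2\rceil$ and $m\ge200(N+2k)/\eta^2$. With probability at least $1-e^{-k}$, we have $\phi_m\le50\,\OPT$ and $\Gamma_K(S_m)\le\eta^2\OPT$.
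\end{lemma}
\begin{proof}
Suppose that $\phi\le50\,\OPT$ and $\Gamma_K(S)>\eta^2\OPT$, and let $T$ attain the maximum. Consider {\bf SampServe} on $U=\{x:D(x)>3\,\dist(x,T)\}$ with weights $D^2$, where $y\to x$ now means $\|x-y\|\le2\,\dist(x,T)$. Among any $K+1$ points, two share a nearest point of $T$, and the nearer one serves the other. A point of $U$ that is served by the new seed loses at least $5/9$ of its cost. By Lemma~\ref{lem:turan}, with probability at least $\eta^2/100$ the next step lowers $\phi$ by at least
\[
\frac59\cdot\frac{\eta^2\OPT}{4K}\ge\frac{\eta^2\OPT}{8K}.
\]

Append $N$ stages to those of Lemma~\ref{lem:start}. The $j$th of them ends as soon as $\Gamma_K(S)\le\eta^2\OPT$ or $\phi\le(50-j\eta^2/(8K))\OPT$. Since $\Gamma_K(S)\le\phi$, the first condition holds when the last stage ends. Lemma~\ref{lem:stages} with $\lambda=\eta^2/200$ bounds the failure probability by $\exp(-\eta^2m/200+N+k)\le e^{-k}$. \qed
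\end{proof}

The next lemma is deterministic. The reason it holds is that the solutions $C$ and $O$ need to be distinguished at only a few scales around each of their centers. We cover these scales by nets, in the manner of the exponential grids of Har-Peled and Mazumdar~\cite{hm04}.

\begin{lemma}\label{lem:offset}
Let $0<\eta\le1$ and $K=\lfloor k(25/\eta)^{d+1}\rfloor$. Suppose that $S=S_m$ satisfies $\phi\le50\,\OPT$ and $\Gamma_K(S)\le\eta^2\OPT$. Put $\Delta=\phi_O(X)-\phi_O(X')$. Then for every nonempty set $C$ of at most $k$ centers,
\[
|\phi_C(X)-\phi_C(X')-\Delta|\le626\,\eta\,\phi_C(X).
\]
\end{lemma}
\begin{proof}
Let $F(z)=\dist(z,C)^2-\dist(z,O)^2$, and let $x'$ be the seed to which $x$ is moved. The left side is at most $\sum_{x\in X}|F(x)-F(x')|$.

For $p\in C\cup O$, let $\ell(p)=\max(\dist(p,C),\dist(p,O))$. For each such $p$ and each integer power of two $R\in[\ell(p)/3,\,2\ell(p)/\eta]$, cover the ball of radius $2R$ around $p$ by at most $(25/\eta)^d$ balls of radius $\eta R/6$. Let $T$ be the set of all their centers. There are at most $\log_2(12/\eta)\le4/\eta$ values of $R$ for each $p$, so $|T|\le K$.

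Fix $x\in X$ and put $D=D(x)$ and $L=L(x)=D+\dist(x,C)+\dist(x,O)$. The triangle inequality gives
\begin{equation}\label{eq:lip}
|F(x)-F(x')|\le2DL.
\end{equation}
For $z\in\{x,x'\}$, let $p_z$ be a point of $C\cup O$ nearest to $z$. The numbers $\dist(z,C)$ and $\dist(z,O)$ differ by at most $\ell(p_z)$, and their sum is at most $2L$. Hence
\begin{equation}\label{eq:small}
|F(z)|\le2L\,\ell(p_z).
\end{equation}
If $D\le\eta L$, or if both $\ell(p_x)$ and $\ell(p_{x'})$ are at most $\eta L$, then (\ref{eq:lip}) or (\ref{eq:small}) gives $|F(x)-F(x')|\le4\eta L^2$.

In the remaining case, $D>\eta L$ and $\ell(p)>\eta L$ for some $p\in\{p_x,p_{x'}\}$. We have $\|x-p\|\le2D+\dist(x,C)\le2L$, and so $\ell(p)\le3L$. The power of two $R\in[L,2L)$ is therefore one of those used for $p$, and $x$ lies in the ball of radius $2R$ around $p$. Thus $\dist(x,T)\le\eta R/6<D/3$. So the sum of $D(x)^2$ over all points in this case is at most $\Gamma_K(S)$. By~(\ref{eq:lip}), each of them has $|F(x)-F(x')|\le2D^2/\eta$.

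Since $\OPT\le\phi_C(X)$, we have $\sum_xL(x)^2\le3(\phi+\phi_C(X)+\OPT)\le156\,\phi_C(X)$. Altogether,
\[
\sum_{x\in X}|F(x)-F(x')|\le624\,\eta\,\phi_C(X)+2\Gamma_K(S)/\eta\le626\,\eta\,\phi_C(X).
\]
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:core}]
Apply Lemmas~\ref{lem:gamma} and~\ref{lem:offset} with $\eta=\eps/626$. The number of seeds required is $O(K/\eta^4)$, which is at most $k(c_3/\eps)^{d+5}$ for a suitable absolute constant $c_3$. This proves (a).

On the same event, $\phi_O(X')\le2\phi_m+2\,\OPT\le102\,\OPT$. If $C$ is a $(1+\eps)$-approximate solution of $X'$, then
\[
(1-\eps)\phi_C(X)\le\phi_C(X')+\Delta\le\OPT+\eps\,\phi_O(X')\le(1+102\eps)\OPT.
\]
This proves (b). \qed
\end{proof}

\section{The k-median Problem}

In this section the cost is $\phi_C(X)=\sum_{x\in X}\dist(x,C)$, and $\OPT$ and $\phi_m$ refer to this cost. The sampling rule changes accordingly.
\begin{quote}
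{\bf (k-median++ seeding)}: Start from a uniformly random point of $X$. Draw each further seed with probability proportional to its distance from the current seeds.
\end{quote}

\begin{theorem}\label{thm:median}
For every dataset in $\R^d$, every $\alpha\ge1$ and every $0<\eta\le1$, k-median++ seeding satisfies
\[
\pr[\phi_m>(\sqrt\alpha+\eta)\OPT]\le\exp\big(9kA(d,\alpha)-\eta m/200\big).
\]
In particular, for $0<\eps\le1$, it reaches ratio $1+\eps$ with $O(\tau_dk/\eps)$ seeds, and ratio $\sqrt2+\eps$ with $O(k/\eps^2)$ seeds in any dimension, each with probability at least $1-e^{-k}$.
\end{theorem}
\begin{proof}
In the proof of Lemma~\ref{lem:start}, let $\sigma$ be the average of $r(x)$ over the cluster. The settled clusters then cost at most $5\,\OPT$. An unsettled cluster costs at most $\frac54\delta|P_j|$, and its points with $r(x)\le2\sigma$ cost at least $\frac14\delta|P_j|$. So that lemma holds with the same constants.

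Keep the relation~(\ref{eq:rel}) and the set $U$ of Section~\ref{sec:main}, but use the weights $f=D$ and $G=\sum_{x\in U}D(x)$. Lemma~\ref{lem:code} and~(\ref{eq:step}) are unchanged, and~(\ref{eq:split}) becomes $G\le\phi\le\sqrt\alpha\,\OPT+G$. The proof of Lemma~\ref{lem:tail} now gives the displayed bound.

For ratio $1+\eps$, take $\alpha=1$ and $\eta=\eps$. For ratio $\sqrt2+\eps$, take $\sqrt\alpha=\sqrt2+\eps/2$ and $\eta=\eps/2$. If the unit vectors $u_1,\dots,u_N$ have pairwise squared distances at least $\alpha>2$, then
\[
0\le\|u_1+\dots+u_N\|^2\le N+N(N-1)(1-\alpha/2).
\]
This is Rankin's bound $A(d,\alpha)\le\alpha/(\alpha-2)$, which here is at most $4/\eps$. \qed
\end{proof}

For oversampled Euclidean k-median, Kaplan and Naori~\cite{kn26} place the leading constant between $\sqrt2$ and $2$. Theorem~\ref{thm:median} shows that with large oversampling the algorithm comes arbitrarily close to $\sqrt2$, with probability at least $1-e^{-k}$.

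\section{Conclusions and Open Problems}

Small dimension does help k-means++, once the algorithm may take more than $k$ seeds. As the oversampling factor grows, the worst-case expected ratio tends to $1$ in every fixed dimension, and to $2$ if the dimension is unrestricted. Between these values, the number of seeds needed is given by the size of optimal spherical codes, up to a factor $O(d^2)$.

We leave three questions open. Can the factor $d^2$ in Theorem~\ref{thm:main} be removed? In the plane, what is the best constant in the bound $\Theta(k/\eps)$? And can the factor $(1/\eps)^{O(d)}$ in Theorem~\ref{thm:core}(b) be replaced by $2^{O(d)}\eps^{-O(1)}$?

\end{document}
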